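# Robustness beyond the Query Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Local equivalence queries of radius $\lambda$ let a learner resist an adversary who flips $\lambda$ bits. Gourdeau (2023) showed that, in the distribution-free setting, one further bit makes even monotone conjunctions unlearnable. We ask how far robustness extends beyond the query radius under distributional assumptions.

We first show that the robustness threshold of $k$-decision lists under log-Lipschitz distributions is $\lambda+\Theta(\log n)$. Under the uniform distribution the answer depends on the class. For conjunctions, 1-decision lists and monotone $k$-decision lists, the threshold rises to $\lambda+\Theta(\log n+\sqrt{\lambda\log n})$. For general $k$-decision lists, the gain over $\lambda$ is at least of order $\lambda^{1/4}$ when $k=2$, and at most of order $\lambda^{1/(2k)}\log n$ when $k\ge3$. Once $k$ exceeds an absolute constant, the threshold falls back to $\lambda+\Theta(\log n)$.

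The last result rests on a linear code with parity checks of bounded weight whose distance from a random point has only logarithmic fluctuations. All our learners run in polynomial time, and all our lower bounds allow unlimited queries.

## 1 Introduction

Gourdeau (2023) develops two routes to exact-in-the-ball robust learning. The first restricts the distribution: under log-Lipschitz distributions, random examples protect decision lists against $\Theta(\log n)$ bit flips. The second strengthens the learner: local equivalence queries of radius $\lambda$ protect against $\lambda$ flips under any distribution, and in general against no more.

We study what happens when the two are combined. If a learner can check its hypothesis only within distance $\lambda$ of its data, how much larger can the adversary's budget $\rho$ be?

One might expect the two guarantees to add up. This is true for the worst log-Lipschitz distribution. Under the uniform distribution, however, the queries can also enlarge the protected region that they never inspect. The size of this gain separates classes whose thresholds with random examples are identical.

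### 1.1 Main Contributions

Throughout, $0\le\lambda<\rho\le n/4$ are integer functions of the dimension $n$, and
$$t=\rho-\lambda .$$
We call a class *$(\lambda,\rho)$-learnable* if it is efficiently $\rho$-robustly learnable from random examples and $\lambda$-local equivalence queries.

**Theorem 1.1.** *Fix $k\ge1$.*

1. *For fixed $\alpha>1$, $k$-decision lists are $(\lambda,\rho)$-learnable under $\alpha$-log-Lipschitz distributions if and only if $t=O(\log n)$. The same holds for conjunctions and monotone $k$-decision lists.*

*Under the uniform distribution:*

2. *Conjunctions, 1-decision lists and monotone $k$-decision lists are $(\lambda,\rho)$-learnable if and only if $t=O(\log n+\sqrt{\lambda\log n})$.*
3. *2-decision lists are $(\lambda,\rho)$-learnable if $t=O(\log n+\lambda^{1/4}\log^{3/4}n)$.*
4. *For $k\ge3$, $k$-decision lists are $(\lambda,\rho)$-learnable only if $t=O((1+\lambda)^{1/(2k)}\log n)$.*
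5. *There is an absolute constant $k_0$ such that, for $k\ge k_0$, $k$-decision lists are $(\lambda,\rho)$-learnable if and only if $t=O(\log n)$.*

**Guarantees.** The positive results come from inequalities that compare two Hamming expansions of the solution set of a CNF formula. For monotone lists at small constant accuracy, they determine the sample complexity as $\exp(\Theta(t^2/\rho+t\log\alpha))$, up to factors polynomial in $n$.

**Lower bounds.** Parts 2–4 suggest a gain of about $\lambda^{1/(2k)}$ for every $k$, which part 5 refutes. We construct a code with checks of bounded weight such that almost every point of the cube lies at distance between $\rho-O(\log\rho)$ and $\rho$ from it. For a subcube, the corresponding window has width of order $\sqrt\rho$.

We do not determine the exact threshold under the uniform distribution for non-monotone lists with $2\le k<k_0$. Our value of $k_0$ is large and unoptimized.

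### 1.2 Paper Structure

Sections 2 and 3 cover earlier work and background. Section 4 reduces learning to comparing expansions. Section 5 treats log-Lipschitz distributions, Section 6 gives the stronger guarantees, and Section 7 constructs the codes. Section 8 assembles Theorem 1.1.

## 2 Literature Review

**Robustness thresholds.** Gourdeau et al. (2021) proved the threshold $\Theta(\log n)$ for 2-decision lists and monotone $k$-decision lists with random examples. Gourdeau et al. (2022a) extended it to all $k$-decision lists. These results are the case $\lambda=0$ of Theorem 1.1. Diochnos et al. (2018) used isoperimetry to show that expansions of error regions grow quickly. Our guarantees require bounds in the opposite direction.

**Local queries.** Awasthi et al. (2013) introduced local membership queries. Gourdeau et al. (2022b) introduced local equivalence queries, with distribution-free guarantees for $\lambda=\rho$ and impossibility for $\lambda<\rho$. We know of no earlier thresholds for $0<\lambda<\rho$ under distributional assumptions. Tolerant robust learning (Ashtiani et al., 2023) also involves two radii, but it evaluates the learner at the smaller one.

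**Fluctuations and sparse codes.** Lower bounds on the fluctuations of random optimization problems appear in Wehr and Aizenman (1990) and, through changes of measure, in Chatterjee (2019). Section 6 is in this spirit. Martinian and Wainwright (2006) applied the second moment method to the leading order of the distance to a sparse code. We need that distance to much finer precision. Balancing a distribution so that a second moment calculation becomes sharp is an idea from random constraint satisfaction (Achlioptas and Peres, 2004; Zdeborová and Mézard, 2008), which we use in Section 7.2.

## 3 Background

**Notation.** Let $d$ be the Hamming distance, $|x|$ the Hamming weight and $U$ the uniform distribution on $\{0,1\}^n$. The *$r$-expansion* of a set $A$ is $A_r=\{x:d(x,A)\le r\}$. Expansion commutes with unions. A distribution $D$ is *$\alpha$-log-Lipschitz* if $D(x)\le\alpha D(x')$ whenever $d(x,x')=1$.

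We assume $1\le\alpha\le\alpha_0$ for a fixed $\alpha_0$. Constants, including implicit ones, depend only on $k$ and $\alpha_0$. Logarithms are natural unless a base is shown.

**Concept classes.** A *rule* is a conjunction of at most $k$ literals together with a label. A *$k$-decision list* is a sequence of rules, ending with an empty conjunction, which outputs the label of the first rule that applies. Following Gourdeau (2023), it is *monotone* if all its literals are positive. Indicators of $k$-CNF formulas are $k$-decision lists (Rivest, 1987).

A *$k$-CNF set* is the solution set of a $k$-CNF formula. It is *unate* if the formula can be chosen so that no variable occurs with both signs.

**The learning model.** The robust risk of $h$ against a target $c$ is $\mathsf R_r(h,c)=D(\{h\ne c\}_r)$. The learner receives labelled examples from $D$. Given an example $x$ and a hypothesis $h$, the oracle $\lambda$-$\mathsf{LEQ}$ returns some point within distance $\lambda$ of $x$ where $h\neq c$, or reports that none exists.

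A class is $(\lambda,\rho)$-learnable if some algorithm achieves $\mathsf R_\rho(h,c)\le\varepsilon$ with probability at least $1-\delta$ in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$.

**Probability.** We use two standard facts.

**Lemma 3.1.** *Let $D$ be $\alpha$-log-Lipschitz. Every pattern on $j$ coordinates has probability at least $(2\alpha)^{-j}$, conditional on any event determined by the other coordinates.*

*Proof.* Once the other coordinates are fixed, the probabilities of the $2^j$ patterns are within a factor $\alpha^j$ of one another. ∎

**Lemma 3.2.** *Let $Y_1,\dots,Y_M$ take values in an interval of length $b$, and suppose $\mathbb E_D[Y_i\mid Y_1,\dots,Y_{i-1}]\ge p_i$. Put $\Delta=\sum_i(p_i-Y_i)$ and let $\gamma>0$. Then:*

1. $D(\Delta\ge\gamma M)\le\exp(-2\gamma^2M/b^2)$;
2. *every distribution $\nu$ with $\mathbb E_\nu\Delta\ge\gamma M$ has $\mathrm{KL}(\nu\|D)\ge2\gamma^2M/b^2$.*

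*Proof.* Repeated use of Hoeffding's lemma gives $\mathbb E_De^{s\Delta}\le e^{s^2b^2M/8}$ for $s\geq0$. Take $s=4\gamma/b^2$. Part 1 follows from Markov's inequality. Part 2 follows from the variational inequality $\mathrm{KL}(\nu\|D)\ge s\,\mathbb E_\nu\Delta-\log\mathbb E_De^{s\Delta}$. ∎

## 4 From Expansions to Robust Learning

In this section, we show that learnability is governed by how much smaller the $\lambda$-expansion of an error region can be than its $\rho$-expansion. The lower bound is the two-target argument of Gourdeau (2023).

**Lemma 4.1.** *Suppose two concepts disagree exactly on $E$, where $D(E_\rho)>2\varepsilon$ and $D(E_\lambda)\le p$. A learner that achieves $\mathsf R_\rho\le\varepsilon$ with probability at least $2/3$ needs at least $1/(3p)$ examples, however many queries it makes.*

*Proof.* Let the oracle return the lexicographically first counterexample. Run the learner on both targets, with the same coins and the same $m$ sample points. With probability at least $1-mp$, no sample point lies in $E_\lambda$, and the two runs coincide.

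The $\rho$-robust risks of any hypothesis against the two targets sum to at least $D(E_\rho)$. So when the runs coincide, one of them fails. Hence $1-mp\le2/3$. ∎

For the converse, let $Q=O(n^k)$ be the number of rules available to the class. We may assume that no list repeats a rule.

**Lemma 4.2.** *The region where two $k$-decision lists disagree is a union of at most $Q^2$ $k$-CNF sets. These sets are unate if $k=1$ or both lists are monotone.*

*Proof.* For each pair of rules with different labels, one from each list, take the inputs on which these two rules are the first to apply. This is a $k$-CNF set, and we discard it if it is empty.

A satisfiable 1-CNF is unate. For monotone lists, the formula consists of positive unit clauses and negative clauses. Deleting from the negative clauses all variables that occur in positive unit clauses gives an equivalent unate formula. ∎

**Lemma 4.3.** *Consider the class of $k$-decision lists or of monotone $k$-decision lists. Suppose every set $A$ arising in Lemma 4.2 satisfies $D(A_\lambda)\ge D(A_\rho)^3/\Lambda$, for a known $\Lambda\ge1$. Then the class is $\rho$-robustly learnable under $D$ with $\lambda$-$\mathsf{LEQ}$ in time $\Lambda\cdot\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

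*Proof.* We use the classical online algorithm for decision lists (see Blum, 1998). Every rule has a level, initially 1, and the hypothesis orders the rules by increasing level. On a counterexample, the level of the rule that fired increases by one.

The $i$-th rule of the target always has level at most $i$. Indeed, if it fires wrongly, then an earlier rule of the target also applies, so by induction its current level is at most $i-1$. The target's last rule always applies, so no rule of level above $Q$ fires. There are therefore at most $Q^2$ counterexamples.

Put $\varepsilon'=(\varepsilon/Q^2)^3/\Lambda$. As in Angluin (1988), test each hypothesis on $\lceil\log((Q^2+1)/\delta)/\varepsilon'\rceil$ fresh examples, here by calling the oracle at each. Output the first hypothesis that receives no counterexample. With probability at least $1-\delta$, it has $\mathsf R_\lambda\le\varepsilon'$.

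If it had $\mathsf R_\rho>\varepsilon$, some set from Lemma 4.2 would have $D(A_\rho)>\varepsilon/Q^2$. This would give $\mathsf R_\lambda\ge D(A_\lambda)>\varepsilon'$. ∎

## 5 Decision Lists under Log-Lipschitz Distributions

In this section, we show that each bit of robustness beyond $\lambda$ multiplies the sample size by at most a constant. For $\alpha>1$, a constant factor per bit is also necessary.

### 5.1 A Robustness Guarantee

**Theorem 5.1.** *There is a constant $C_1\ge1$ such that, for every $k$-CNF set $A$ and every $\alpha$-log-Lipschitz $D$,*
$$D(A_\lambda)\ge\tfrac14\,D(A_\rho)^2\,e^{-C_1t}.$$

The idea is to replace $A$ by a union of subcubes of small codimension and then compare consecutive expansions. The first step adapts the induction on width of Gourdeau et al. (2022a).

**Lemma 5.2.** *For every $L>0$, a $k$-CNF set can be written as $A'\cup A''$, where $A'$ is a union of subcubes of codimension $O(\rho+L)$ and $D(A''_\rho)\le e^{-L}$.*

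*Proof.* We use induction on $k$. The claim is trivial if $k=0$ or the set is empty. Otherwise discard tautologies and take a maximal family of variable-disjoint clauses, of size $M$. Put $\eta=(2\alpha_0)^{-k}$ and $M_0=2(\rho+L)/\eta^2$.

Suppose $M\ge M_0$. A point of $A_\rho$ violates at most $\rho\le\eta M/2$ of these clauses. Lemmas 3.1 and 3.2 give $D(A_\rho)\le e^{-\eta^2M/2}\le e^{-L}$, so we take $A''=A$.

Otherwise the family uses a set $I$ of at most $kM_0$ variables, which meets every clause. Each assignment to $I$ leaves a $(k-1)$-CNF. Apply the induction hypothesis to it with parameter $L+kM_0$, and intersect both parts with the subcube given by the assignment. Now take unions over all assignments. The codimensions remain $O(\rho+L)$, and $D(A''_\rho)\le2^{|I|}e^{-L-kM_0}\le e^{-L}$. ∎

**Lemma 5.3.** *If $A'$ is a union of subcubes of codimension at most $w$, then $D(A'_r)\le(1+\alpha w/r)\,D(A'_{r-1})$ for every $r\ge1$.*

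*Proof.* Let $S_r$ be the set of points at distance exactly $r$ from $A'$. Every point of $S_r$ has at least $r$ neighbours in $S_{r-1}$. Every point of $S_{r-1}$ has at most $w$ neighbours in $S_r$, since the flipped coordinate must be one of those fixed by a nearest subcube. Summing over the edges between the two layers gives $rD(S_r)\le\alpha wD(S_{r-1})$. ∎

*Proof of Theorem 5.1.* Assume $\mu=D(A_\rho)>0$, and apply Lemma 5.2 with $L=\log(2/\mu)$. Then $D(A'_\rho)\ge\mu/2$. By Lemma 5.3, for some constant $C$,
$$\frac{D(A'_\rho)}{D(A'_\lambda)}\le\prod_{r=\lambda+1}^{\rho}\frac{C(\rho+L)}{r}=C^t\Big(1+\frac L\rho\Big)^t\prod_{r=\lambda+1}^\rho\frac\rho r .$$
The middle factor is at most $e^L=2/\mu$. The last product consists of the $t$ smallest factors of $\rho^\rho/\rho!\le e^\rho$, so it is at most $e^t$. Since $A'\subseteq A$, the theorem follows. ∎

### 5.2 A Sample Complexity Lower Bound

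**Theorem 5.4.** *Learning monotone conjunctions, or monotone 1-decision lists, with $\varepsilon=1/5$ and $\delta=1/3$ under $\alpha$-log-Lipschitz distributions requires at least $\frac13\alpha^te^{t^2/(2\rho)}$ examples.*

*Proof.* Each class contains two concepts that disagree on a subcube $E$ of codimension $2\rho$. For the first class, take $x_1\wedge\dots\wedge x_{2\rho-1}$ and $x_1\wedge\dots\wedge x_{2\rho}$. For the second, take $x_1\vee\dots\vee x_{2\rho}$ and the constant 1.

The distribution $D(x)\propto\alpha^{-|d(x,E)-\rho|}$ is $\alpha$-log-Lipschitz, and $D(E_\rho)\ge1/2$ by symmetry. For $j\ge0$, the probability $p_j$ that $d(x,E)=\rho-j$ is proportional to $\binom{2\rho}{\rho-j}\alpha^{-j}$. Thus, for $0\le j\le\lambda$,
$$\frac{p_{j+t}}{p_j}\le\alpha^{-t}\prod_{i=1}^t\frac{\rho-i+1}{\rho+i}\le\alpha^{-t}\prod_{i=1}^t\Big(1-\frac{2i-1}{2\rho}\Big)\le\alpha^{-t}e^{-t^2/(2\rho)}.$$
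Summing over $j$ bounds $D(E_\lambda)$ by the last expression. Now apply Lemma 4.1. ∎

## 6 Monotone Decision Lists and 2-Decision Lists

When $\alpha=1$, Theorem 5.4 leaves room for $t$ of order $\sqrt{\rho\log n}$. In this section, we show that monotone lists attain this and that 2-decision lists also gain a power of $\rho$.

Both proofs tilt $D$ slightly towards $A_\lambda$. If the tilted distribution still misses $A_\lambda$, it must be biased on every clause, and this costs more relative entropy than the tilt provides.

Fix a non-empty set $A$. For $\beta>0$, write
$$\mu=D(A_\rho),\qquad L=\log\frac2\mu,\qquad f(x)=\max\{d(x,A)-\lambda,0\},\qquad \nu(x)\propto e^{-\beta f(x)}D(x).$$

**Lemma 6.1.** *We have $\mathrm{KL}(\nu\|D)\le\beta t+L$ and $D(A_\lambda)\ge\mu e^{-\beta t}\,\nu(A_\lambda)$.*

*Proof.* The normalizing constant $Z=\mathbb E_De^{-\beta f}$ is at least $\mu e^{-\beta t}$. Moreover $\nu(x)/D(x)\le1/Z$, with equality on $A_\lambda$. ∎

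### 6.1 Monotone Decision Lists

**Theorem 6.2.** *There is a constant $C$ such that, for every unate $k$-CNF set $A$ and every $\alpha$-log-Lipschitz $D$,*
$$D(A_\lambda)\ge\frac{D(A_\rho)^3}{C}\exp\Big(-C\Big(\frac{t^2}{\rho}+t\log\alpha\Big)\Big).$$

*Proof.* We may assume that $A$ is non-empty and that $A_\lambda$ is not the whole cube. After negating some coordinates, all literals are positive, so $f$ is non-increasing. Put $\kappa=2^{-k-3}$, $C_2=4k\cdot16^{k+1}$ and
$$\beta=C_2\big(t/\rho+\sqrt{L/\rho}+\log\alpha\big).$$

**Claim.** If $\beta\le1$, then $\nu(A_\lambda)>\kappa$.

Suppose not. From $\beta\le1$ and the choice of $C_2$, we get $\lambda\ge\rho/2$ and $\alpha^k\le1+\kappa\beta$.

Take a maximal family of variable-disjoint clauses, of size $M$. Setting all of their variables to 1 satisfies the formula, so every point is within distance $kM$ of $A$. Hence $M>\lambda/k\ge\rho/(2k)$.

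Consider one of these clauses, on a set $I$ of $j$ variables, and let $p$ be its probability of being violated under $\nu$. Let $x$ violate it. Overwriting $x_I$ by any pattern gives a point of mass at least $\alpha^{-k}\nu(x)$. If $x\notin A_\lambda$, the all-ones pattern decreases $f$, because a nearest point of $A$ has a 1 in $I$. That pattern then gains a further factor $e^\beta\ge1+\beta$. Summing over $x$ and the patterns gives
$$1\ge\alpha^{-k}\big(2^jp+\beta(p-\kappa)\big).$$
Therefore
$$p\le\frac{1+2\kappa\beta}{2^j+\beta}\le2^{-j}-\frac{\beta}{2\cdot4^j}.$$

Under $D$, conditional on the other clauses of the family, the violation probability is at least
$$(2\alpha)^{-j}\ge2^{-j}(1-\kappa\beta)\ge2^{-j}-\frac{\beta}{8\cdot4^j}.$$
Lemma 3.2 with $\gamma=\beta4^{-k-1}$ now gives $\mathrm{KL}(\nu\|D)\ge4\beta^2\rho/C_2$. But Lemma 6.1 gives $\mathrm{KL}(\nu\|D)\le\beta t+L\le2\beta^2\rho/C_2$. This contradiction proves the claim.

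Use the claim and Lemma 6.1 if $\beta\le1$, and Theorem 5.1 if $\beta>1$. In both cases,
$$D(A_\lambda)\ge\kappa(\mu/2)^2e^{-C_1\beta t}.$$
Finally, $C_1C_2\,t\sqrt{L/\rho}\le L+(C_1C_2)^2t^2/\rho$ and $e^{-L}=\mu/2$. ∎

### 6.2 2-Decision Lists

Without monotonicity, a tilt of strength $\beta$ need not bias a clause by order $\beta$. For clauses of width two, we can still force a bias of order $\beta^2$.

**Theorem 6.3.** *There is a constant $C$ such that every 2-CNF set $A$ satisfies*
$$U(A_\lambda)\ge\frac{U(A_\rho)^3}{C\rho}\exp\big(-Ct^{4/3}\rho^{-1/3}\big).$$

*Proof.* Take $D=U$. As before, assume that $A$ is non-empty and $A_\lambda$ is not the whole cube. For a large constant $C_3$, put
$$\beta=C_3\big((t/\rho)^{1/3}+(L/\rho)^{1/4}\big).$$
Suppose $\beta\le1$, so that $\lambda\ge\rho/2$. We show that $\nu(A_\lambda)>\beta/64$.

Among all non-tautological clauses of width at most two that hold on $A$, take a maximal variable-disjoint family, of size $M$. Eliminate its variables by resolution. The result is a 2-CNF that defines the projection of $A$ onto the remaining variables. By maximality, it has no non-tautological clause. So every point is within distance $2M$ of $A$, and $M\ge\rho/4$.

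Let $q=e^{-\beta}$. For a clause of the family, let $Y(x)=(-q)^i$, where $i$ is the number of its literals that $x$ satisfies. Under $U$, these $M$ variables are independent, lie in $[-1,1]$, and have mean at least $((1-q)/2)^2\ge\beta^2/16$.

To bound $\mathbb E_\nu Y$, fix the coordinates outside a clause of width two. Index the four remaining points by the truth values of its literals. Their unnormalized contribution is
$$\big(q^{f_{00}}-q^{1+f_{01}}\big)+\big(q^{2+f_{11}}-q^{1+f_{10}}\big).$$
The second bracket is non-positive because $f$ is 1-Lipschitz. For the first bracket there are two cases.

- If $f_{00}>0$, making one of the literals true decreases $f$. Order the literals so that $f_{01}=f_{00}-1$. The bracket is then zero.
- If $f_{00}=0$, the bracket is at most $1-q^2\le2\beta$. The point $00$ then lies in $A_\lambda$ and has unnormalized weight 1.

For a unit clause, only the first bracket occurs. Hence $\mathbb E_\nu Y\le2\beta\,\nu(A_\lambda)$.

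If $\nu(A_\lambda)\le\beta/64$, Lemma 3.2 with $\gamma=\beta^2/32$ gives $\mathrm{KL}(\nu\|U)\ge2^{-13}\beta^4\rho$. For large $C_3$ this contradicts Lemma 6.1, since $\beta t+L\le2\beta^4\rho/C_3^3$.

Now $\beta\ge1/\rho$. Using Lemma 6.1 if $\beta\le1$ and Theorem 5.1 otherwise, we obtain
$$U(A_\lambda)\ge\frac{(\mu/2)^2}{64\rho}\,e^{-C_1\beta t}.$$
Young's inequality gives $C_1\beta t\le L+O(t^{4/3}\rho^{-1/3})$, which completes the proof. ∎

## 7 Non-Monotone Decision Lists

In this section, we prove lower bounds under the uniform distribution. A linear code defined by parity checks on at most $k$ variables each is a $k$-CNF set. We can therefore apply Lemma 4.1 to its indicator and the constant 0. Both constructions use at most $4\rho\le n$ coordinates and leave the others unconstrained.

### 7.1 Width at Least Three

**Theorem 7.1.** *Fix $k\ge3$. For all sufficiently large $\rho$, there is a linear code $A$ with checks of weight at most $k$ such that, for $0\le t\le\rho$,*
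$$U(A_\rho)=\Omega(\rho^{-2}),\qquad U(A_{\rho-t})\le O(\rho)\cdot\exp\big(-\Omega(t\rho^{-1/(2k)})\big).$$

We use a low-rate variant of the repeat-accumulate codes of Divsalar et al. (1998). Its size is chosen so that a random point has about one codeword at distance $\rho$, in expectation.

*Proof.* Put
$$N=2\rho+\lceil\rho^{1-1/(2k)}\rceil,\qquad\beta=1-2\rho/N,\qquad b=\beta^2=\Theta(N^{-1/k}).$$
Let $S\subseteq\mathbb F_2^N$ be the set of words of weight $\rho$, and let $K=\lceil N-\log_2|S|\rceil$. Then $2^N\le2^K|S|\le2^{N+1}$. The entropy estimate for binomial coefficients gives $K=\Theta(Nb)$.

*The code.* Write bits as signs, with $0\mapsto1$ and $1\mapsto-1$. A message $u\in\{\pm1\}^K$ has codeword $y(u)=(u,z_1,\dots,z_{N-K})$, where
$$z_0=1,\qquad z_i=z_{i-1}\prod_{j=1}^{k-2}u_{J_{i,j}}.$$
The indices $J_{i,j}\in[K]$ are independent and uniform. This defines a code $A$ with $2^K$ words and checks of weight at most $k$.

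*The smaller expansion.* For $i\le\rho$, we have $\binom N{i-1}/\binom Ni\le\rho/(N-\rho)\le e^{-2\beta}$. A union bound over codewords gives $U(A_{\rho-t})\le2(N+1)e^{-2\beta t}$.

*The second moment.* Let $X$ count the codewords at distance exactly $\rho$ from a uniform point, and put $G(y)=|S\cap(S+y)|/|S|$. Then $\mathbb EX\ge1$ and $\mathbb EX^2=\mathbb EX\cdot\sum_uG(y(u))$. Hence
$$U(A_\rho)\ge\Big(\sum_uG(y(u))\Big)^{-1}.$$
It suffices to show that this sum has expectation $O(N^2)$ over the choice of code.

The quantity $G(y)/|S|$ is the probability that two independent uniform words of $S$ sum to $y$. A word with independent Bernoulli$(\rho/N)$ bits lies in $S$ with probability at least $1/(N+1)$. Comparing with such words gives, in sign notation,
$$G(y)\le2(N+1)^2\,2^{-K}\prod_i(1+by_i).$$
We also have $G\le1$, and $(1+v)^s\le1+sv$ for $0<s\le1$ and $v\ge-1$. So, for every such $s$,
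$$G(y)\le2(N+1)^2\,2^{-sK}\prod_i(1+sby_i).$$

Fix a message $u$ whose entries have average $\gamma$. Put $\xi=\gamma^{k-2}$, so that $\mathbb E[z_i\mid z_0,\dots,z_{i-1}]=\xi z_{i-1}$. Suppose $a=sb$ satisfies $2a\le1-|\gamma|$, and put $\kappa=a\xi/(1-\xi)$. Then $|\kappa|\le1/2$, and
$$\mathbb E\big[(1+az_i)(1+\kappa z_i)\mid z_0,\dots,z_{i-1}\big]=1+\kappa z_{i-1}+a\kappa\le(1+2a|\kappa|)(1+\kappa z_{i-1}).$$
Iterating gives $\mathbb E\prod_i(1+az_i)\le3e^{2Na|\kappa|}$. Consequently,
$$\frac{\mathbb E\,G(y(u))}{6(N+1)^2}\le2^{-sK}\prod_{j=1}^K(1+sbu_j)\cdot\exp\Big(\frac{2Ns^2b^2|\gamma|^{k-2}}{1-|\gamma|}\Big).\tag{1}$$

*Messages with $|\gamma|\le1/2$.* Take $s=1$. The right-hand sides of (1) sum to at most $\mathbb E\exp(4Nb^2|\gamma|^{k-2})$, where the $u_j$ are now independent signs of mean $b$. Since $Nb^k=O(1)$, the exponent is
$$O\big(1+Nb^2|\gamma-b|^{k-2}\big).$$
For $k=3$, the second term is $O(\sqrt K\,|\gamma-b|)$. For $k\ge4$, it is at most $o(K)\cdot(\gamma-b)^2$. Hoeffding's inequality gives $\Pr(\sqrt K|\gamma-b|\ge v)\le2e^{-v^2/2}$, so the expectation is $O(1)$ in both cases.

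*Messages with $|\gamma|>1/2$.* Let $w=K(1-|\gamma|)/2<K/4$ be the number of minority signs. For the two messages with $w=0$, use $G\le1$. For the others, take $s=\min\{1,w(\log N)^2/K\}$, which satisfies $2sb\le1-|\gamma|$ for large $N$.

The product in (1) is at most $e^{sbK}$, and the last exponent is at most $sNb^2(\log N)^2=o(sK)$. So the right-hand side of (1) is at most $2^{-0.9sK}$. There are at most $2\cdot2^{0.82K}$ messages with $w<K/4$, and at most $2K^w$ for each value of $w$. Their total is therefore at most
$$2\cdot2^{-0.08K}+2\sum_{w\ge1}\big(K\,2^{-0.9(\log N)^2}\big)^w=O(1).\qquad∎$$

### 7.2 A Logarithmic Gain at Constant Width

**Theorem 7.2.** *There is an absolute constant $k_0$ with the following property. For all sufficiently large $\rho$, there is a linear code $A$ with checks of weight at most $k_0$ such that, for $0\le t\le\rho$,*
$$U(A_\rho)\ge1-O(1/\rho),\qquad U(A_{\rho-t})=O(\rho^{17}\,2^{-t}).$$

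Intuitively, each satisfied check tends to bring a point slightly closer to a sparse code, and these effects add up to polynomial fluctuations. We cancel the effect exactly by building every check from parities that are unbiased on the relevant error patterns.

Split the coordinates into blocks of five. On one block, define $\sigma:\mathbb F_2^5\to\mathbb F_2^5$ by
$$\sigma(g)_j=\sum_{i\ne j}g_i .$$
Its kernel is $\{00000,11111\}$, and its non-zero values have weight 2 or 4. The set $\Gamma=\{g:|g|\le2\}$ has 16 elements, one from each complementary pair. Since $1+\frac52+\frac{10}4=6$, the formula $\pi(g)=2^{-|g|}/6$ defines a distribution on $\Gamma$.

**Lemma 7.3.** *Under $\pi$, the mean weight is $5/4$ and every bit of $\sigma(g)$ is unbiased.*

*Proof.* The mean weight is $(\frac52+\frac{20}4)/6=\frac54$. Grouping the elements of $\Gamma$ by weight,
$$6\,\mathbb E_\pi(-1)^{\sigma(g)_j}=1+\frac{1-4}2+\frac{6-4}4=0.\qquad∎$$

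We also need a sparse matrix that expands vectors of small weight. This is a standard construction (see Sipser and Spielman, 1996). Put $\zeta=10^{-6}$.

**Lemma 7.4.** *There is a matrix $H_0$ over $\mathbb F_2$ with $5N$ columns and at most $2N$ rows, each of weight at most 25, such that $|H_0v|\ge|v|$ whenever $|v|\le4\zeta N$.*

*Proof.* Let each column throw five balls independently into $N$ bins. If the balls of $j$ columns occupy fewer than $3j$ bins, at least $2j$ of them land in a bin already used by these columns. This has probability at most $2^{5j}(5j/N)^{2j}$. The union bound over all sets of at most $4\zeta N$ columns is at most
$$\sum_{1\le j\le4\zeta N}(4000ej/N)^j<1.$$
Fix an outcome with no such set. Among the $5j$ balls of any $j\le4\zeta N$ columns, at least $2\cdot3j-5j=j$ then share their bin with none of the others.

Split the bins into at most $2N$ groups of at most 25 balls. Each group gives a row, whose entry in a column is the parity of the number of that column's balls in the group. ∎

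*Proof of Theorem 7.2.* Use $N=24\lfloor\rho/30\rfloor$ blocks, and let $\sigma$ act blockwise. Put $r_0=5N/4$, so that $\rho-30<r_0\le\rho$.

Let $T\subseteq\Gamma^N$ consist of the words in which each $g\in\Gamma$ occurs exactly $\pi(g)N$ times. Every word of $T$ has weight $r_0$. The standard bound on type classes (Cover and Thomas, 2006, Theorem 11.1.3) gives
$$\frac{6^N2^{r_0}}{(N+1)^{16}}\le|T|\le6^N2^{r_0}.\tag{2}$$
Let $m=\lfloor\log_2(|T|/N)\rfloor$. Since $\log_26+5/4\approx3.83$, we have $3N\le m\le4N$ for large $N$.

*The code.* Put $\theta=1-4\zeta/5$ and $\ell=10^7$. Then $\ell$ is even, $41\ell e^{-\ell/2}\le1/2$ and $4\theta^{\ell-2}\le1/64$.

Pad $H_0$ with zero rows to have $m$ rows. Let $H_1$ have $m$ independent rows, each a sum of $\ell$ independent uniform unit vectors. Define
$$H=H_0+H_1,\qquad A=\ker(H\sigma).$$
The checks of $A$ have weight at most $k_0=4(\ell+25)$.

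**Claim.** For independent uniform $z,z'\in T$ and random $H$,
$$2^m\Pr(H\sigma z=H\sigma z')\le1+O(1/N).$$

*Proof of the claim.* Let $v=\sigma(z+z')$, and let $s$ be the number of blocks in which $z$ and $z'$ differ. Then $2s\le|v|\le4s$. Put $\tau=1-2|v|/(5N)$. Given $v$, the bits of $H_1v$ are independent, and each equals 1 with probability $p=(1-\tau^\ell)/2\le1/2$. Thus
$$\Pr_H(Hv=0)=p^{|H_0v|}(1-p)^{m-|H_0v|}.\tag{3}$$
We distinguish three ranges of $s$.

(i) $s=0$. These pairs contribute $2^m/|T|\le1/N$.

(ii) $1\le s\le\zeta N$. Write $y=s/N$. Since $4y/5\le1-\tau\le8y/5$, we have
$$\tfrac14\min\{1,\ell y\}\le p\le\ell y.$$
Lemma 7.4 gives $|H_0v|\ge2s$. As $m-2s\ge2N$, the probability (3) is at most $p^{2s}e^{-2pN}$.

For each $z$, there are at most $\binom Ns15^s\le(41/y)^s$ choices of $z'$. If $\ell y\le1$, the product of these two bounds is at most $(41\ell e^{-\ell/2})^s$. Otherwise it is at most $\big((41/y)e^{-1/(2y)}\big)^s$. Both are at most $2^{-s}$. So this range contributes at most $(2^m/|T|)\sum_{s\ge1}2^{-s}\le1/N$.

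(iii) $s>\zeta N$. Here $-3/5\le\tau\le\theta$, so $|\tau|\le\theta$. By (3),
$$2^m\Pr_H(Hv=0)\le(1+\tau^\ell)^m\le e^{4N\tau^\ell}\le1+4N\tau^4e^{N\tau^2/64},$$
where we used $e^a\le1+ae^a$ and the choice of $\ell$.

Now $\tau$ is the average of $(-1)^{(\sigma z)_i}(-1)^{(\sigma z')_i}$ over the $5N$ coordinates. Each block of $z'$ has distribution $\pi$, so Lemma 7.3 gives $\mathbb E[\tau\mid z]=0$. This is where the cancellation is used.

The word $z'$ is a uniform permutation of a fixed sequence of blocks, and exchanging two blocks changes $\tau$ by at most $4/N$. Revealing the permutation one entry at a time therefore gives a martingale with increments at most $4/N$ (Maurey, 1979). By Azuma's inequality,
$$\Pr(|\tau|\ge a)\le2e^{-Na^2/32}.$$
It follows that $\mathbb E[N^2\tau^4e^{N\tau^2/64}]=O(1)$. So this range contributes at most $1+O(1/N)$, and the claim is proved.

*The two expansions.* Fix an $H$ for which the bound of the claim holds over $z,z'$ alone. By the Cauchy–Schwarz inequality, the image of $T$ under $H\sigma$ has at least $(1-O(1/N))2^m$ elements. This exceeds $2^{m-1}$, so the linear map $H\sigma$ is onto. Hence $H\sigma x$ is uniform on $\mathbb F_2^m$ when $x$ is uniform.

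Complementing a block does not change its image under $\sigma$. Therefore
$$d(x,A)=\min\{|z|:z\in\Gamma^N,\ H\sigma z=H\sigma x\}.$$
Taking $z\in T$ gives $U(A_\rho)\ge U(A_{r_0})\ge1-O(1/N)$.

On the other hand, the number of words in $\Gamma^N$ of weight at most $r$ is at most $2^r\sum_{z\in\Gamma^N}2^{-|z|}=2^r6^N$. By (2),
$$U(A_r)\le2^{r-m}6^N\le2N(N+1)^{16}\,2^{r-r_0}.$$
Setting $r=\rho-t$ completes the proof. ∎

## 8 Summary of Results and Open Problems

*Proof of Theorem 1.1.* Lemma 4.3 turns Theorems 5.1, 6.2 and 6.3 into learners with running time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\cdot e^{O(\Psi)}$, where $\Psi$ is respectively
$$t,\qquad t^2/\rho+t\log\alpha,\qquad t^{4/3}\rho^{-1/3}.$$
Conjunctions are learned as 1-decision lists. Substituting $\rho=\lambda+t$ gives all the positive statements.

By Theorem 5.4, polynomial sample complexity requires $t^2/\rho+t\log\alpha=O(\log n)$. This gives the negative statements of parts 1 and 2.

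For part 4, apply Lemma 4.1 to Theorem 7.1 with $\varepsilon=\Theta(\rho^{-2})$. This forces $t=O(\rho^{1/(2k)}\log n)$. If $\lambda\ge\log n$, part 2 forces $\rho=O(\lambda)$. Otherwise part 2 already forces $t=O(\log n)$.

For part 5, Lemma 4.1 and Theorem 7.2 show that $\Omega(2^t/\rho^{17})$ examples are needed at $\varepsilon=1/5$. ∎

The table lists the largest achievable gain $\rho-\lambda$ when $\lambda\ge\log n$.

| Concept class | Uniform | $\alpha$-log-Lipschitz, fixed $\alpha>1$ |
|---|---|---|
| Conjunctions, 1-DL, monotone $k$-DL | $\Theta(\sqrt{\lambda\log n})$ | $\Theta(\log n)$ |
| 2-DL | $\Omega(\lambda^{1/4}\log^{3/4}n)$ and $O(\sqrt{\lambda\log n})$ | $\Theta(\log n)$ |
| $k$-DL, $3\le k<k_0$ | $\Omega(\log n)$ and $O(\lambda^{1/(2k)}\log n)$ | $\Theta(\log n)$ |
| $k$-DL, $k\ge k_0$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

**Comparison with Gourdeau (2023).** That work treats 2-decision lists and monotone lists separately from general lists, because its resolution argument applies only to them. All these classes nevertheless have the same threshold with random examples. With local equivalence queries, the division appears in the thresholds themselves. Under the uniform distribution, the two special classes gain $\Omega(\lambda^{1/4})$, while 3-decision lists gain $O(\lambda^{1/6}\log n)$.

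**Open problems.** Do 2-decision lists attain the full gain $\sqrt{\lambda\log n}$? What is the least width at which the gain is logarithmic? Theorem 6.3 shows that it is at least three.
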